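# In-Context Learning of Deep Linear Transformers: Benefits of Non-Linearities and a Ridge Regression Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *in-context learning* (ICL) of linear regression by linear Transformers of unrestricted depth, width and number of heads. We show that the classical moment problem governs whether these models need a non-linearity. They approach the Bayes risk for every task prior with exponential tails, and they stay bounded away from it when the prior satisfies Krein's condition along one line. The gap can be large. If the magnitude of the task, or of each non-zero coefficient, has a law that is not determined by its moments, then *no* linear Transformer beats ridge regression by more than a dimension-free constant. For $k$-sparse tasks in $\mathbb R^d$, linear Transformers then need $\Omega(d)$ examples, while one block with a ReLU multi-layer perceptron (MLP) needs $O(k\log d)$. With Laplace coefficients, matching that block takes depth polynomial in $d/k$. We compute exact limiting risks showing that the constants and depth rates are sharp. Finally, we extend the obstruction to softmax attention on long contexts, where one ReLU MLP removes an error that no number of attention layers can remove.

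## 1 Introduction

Transformers can solve a new regression problem from examples placed in their prompt (Garg et al., 2022). Much of the theory of this ability concerns *linear* Transformers, which omit the softmax and the ReLU. One linear attention layer performs a step of gradient descent (GD) on the examples (von Oswald et al., 2023; Ahn et al., 2023), and deeper models run faster solvers (Vladymyrov et al., 2024).

Zhang, Wu and Bartlett (2024), henceforth ZWB, asked how such a model uses knowledge shared across tasks. For a Gaussian prior $\mathcal N(\beta^*,\Psi)$, they proved that a *linear Transformer block* (LTB) stores $\beta^*$ with the help of its linear MLP. The optimal block takes one GD step from $\beta^*$ and is nearly Bayes optimal at bounded signal-to-noise ratio. They left open what the omitted non-linearities contribute.

A Gaussian prior holds only a mean and a covariance. Other priors hold more, such as sparsity, and trained Transformers exploit it (Garg et al., 2022). One might expect a large enough linear Transformer to do so too, since it can compute polynomials of any degree. If so, non-linearities would only save parameters.

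**Our contributions.** We show that non-linearities change which risks can be attained at all.

- For general priors, we locate the threshold between attaining the Bayes risk and incurring an irreducible error. For independent coordinates with density proportional to $e^{-|t|^p}$, linear Transformers approach the Bayes risk if and only if $p\ge1$ (Theorem 4.1).
- Our main result is a *ridge regression barrier*. For two broad families of priors, every linear Transformer has at least a fixed fraction of the excess risk of ridge regression, in every dimension and at every context length and noise level (Theorem 5.2). This yields an exponential separation in context length from a single ReLU block (Theorem 5.4).
- For one-sparse tasks, we compute the exact limiting risk of the best linear Transformer of unlimited size. At depth $L$, the optimal excess risk is of order $3^{-3L/2}$, $L^{-3}$ or $1$ for Gaussian, Laplace or log-normal coefficients, respectively (Theorem 6.1).
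- For a Gaussian prior and features of unknown scale, we prove a long-context lower bound for *softmax* Transformers with linear MLPs at every depth. One block with a ReLU MLP escapes it (Theorem 7.1).

**Paper organization.** Section 2 reviews earlier work and Section 3 sets up the problem. Sections 4 to 7 present the four results in order, and Section 8 concludes. Proofs are in the appendices.

**Notation.** We write $\|v\|_A^2=v^\top Av$, and $B(v,R)$ for a Euclidean ball. The symbols $\lesssim$ and $\asymp$ hide universal constants, and $a\ll b$ means $a/b\to0$. For $0<q<1$ and $0\le n\le\infty$, let $(q)_n=\prod_{j=1}^n(1-q^j)$.

## 2 Related Works

**Limits of linear attention.** The approximation gap of ZWB concerns one layer with one head. Zhang, Frei and Bartlett (2024) showed that one trained layer fails under random feature covariances. Gatmiry et al. (2024) used polynomial degree to obtain depth lower bounds that are logarithmic in a condition number. Sun et al. (2025) proved a lower bound at every depth for targets that are *non-linear in the query*, and overcame it with bilinear MLPs. Our targets are linear, and our depth-independent bounds also cover bilinear MLPs.

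**Non-linear Transformers.** Bai et al. (2023) constructed ReLU Transformers that run the Lasso. Our sparse upper bound is a simple instance of this idea, based on soft thresholding (Donoho and Johnstone, 1994). Raj and Reddy (2026) studied the value of depth and MLPs for tree priors under a communication budget. We impose no budget. Softmax attention is known to act affinely on Gaussian token distributions (Castin et al., 2025; Boursier and Boyer, 2025). Barnfield et al. (2026) used this fact for a one-layer lower bound, and we use it at every depth.

**Polynomial estimation.** The facts we need about moments are classical (Akhiezer, 1965; Schmüdgen, 2017). The failure of polynomial expansions under log-normal laws is familiar in numerical analysis (Ernst et al., 2012). Alghamdi and Calmon (2021) studied polynomial approximation of posterior means in scalar Gaussian channels, and the first item of Theorem 4.1 is a density argument of that kind. The proof of Theorem 5.2 follows the pattern of the van Trees inequality (Gill and Levit, 1995), with Fisher information restricted to polynomials in the spirit of Jarrett (1984). The key point is that this restricted information can be finite for a sparse prior, whose true Fisher information is infinite.

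## 3 Preliminaries

**Model input.** The context is $(X,\mathbf y)\in\mathbb R^{M\times d}\times\mathbb R^M$, and the query is $x\in\mathbb R^d$. They form the token matrix
$$E=\begin{pmatrix}X^\top&x\\ \mathbf y^\top&0\end{pmatrix}.$$

**A deep linear Transformer.** Let $\mathbf M=\mathrm{diag}(I_M,0)$. Starting from $E_0=W_0E+P\in\mathbb R^{D\times(M+1)}$, a model of depth $L$ computes
$$E_\ell=W_\ell\Big(E_{\ell-1}+\sum_hV_{\ell h}E_{\ell-1}\,\frac{\mathbf M E_{\ell-1}^\top A_{\ell h}E_{\ell-1}}{M}\Big),\qquad f(E)=[E_L]_{-1,-1}.\tag{3.1}$$
The output is the bottom right entry of $E_L$. The matrix $P$ holds biases and positional encodings, and $W_\ell$ is the linear MLP. Let $\mathcal F_L$ contain all such models, with any width $D$, any number of heads and any weights. Put $\mathcal F_\infty=\bigcup_L\mathcal F_L$. The class $\mathcal F_{\mathsf{LTB}}$ of ZWB has $L=1$, one head and $E_0=E$.

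**Lemma 3.1 (Polynomial structure).** *Every $f\in\mathcal F_L$ is a polynomial in $E$ of degree at most $3^L$. For $L\ge2$, the class $\mathcal F_L$ contains $\langle w(X,\mathbf y),x\rangle$ for every polynomial map $w$ of degree at most $3^{L-2}$.*

Our lower bounds for linear Transformers use only the first statement. Those for $\mathcal F_\infty$ therefore also allow arbitrary masks, polynomial MLPs and any fixed number of loops.

**Two non-linearities.** A *softmax head* replaces the fraction in (3.1) by the softmax of each column of scores, taken over the context tokens. A *ReLU MLP* reads the last token $e$ and outputs
$$\sum_k\langle a_k,e\rangle\,\mathsf{ReLU}(\langle b_k,e\rangle).$$
This is the standard gated form (Shazeer, 2020). Without the ReLU it would be a polynomial.

**Linear regression tasks with a shared signal.** We keep the data model of ZWB but allow any prior.

**Assumption 3.2 (Distributional conditions).** The task $\tilde\beta$ has law $\pi$, with mean $\beta^*$ and finite covariance $\Psi$. Independently, $x$ and the rows of $X$ are i.i.d. $\mathcal N(0,H)$ with $H\succ0$. The labels are $\mathbf y=X\tilde\beta+\sigma\boldsymbol\varepsilon$ and $y=\langle\tilde\beta,x\rangle+\sigma\varepsilon$, with independent standard Gaussian noise and $\sigma\ge0$.

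**ICL risk.** The excess risk is $\mathcal E(f)=\mathbb E(f(E)-y)^2-\sigma^2$. We write $\mathcal E(\mathcal F)$ for its infimum over a class, and $\mathcal E_{\mathsf{Bayes}}$ for its infimum over all predictors.

Let $\mathcal E_{\mathsf{ridge}}$ be the infimum over predictors $\langle\beta^*,x\rangle+\langle a(X,x),\mathbf y-X\beta^*\rangle$. It is attained by the ridge estimate
$$\beta^*+\Psi X^\top(X\Psi X^\top+\sigma^2I)^+(\mathbf y-X\beta^*),$$
and it equals the Bayes excess risk of the prior $\mathcal N(\beta^*,\Psi)$. If $\phi_1\ge\dots\ge\phi_d$ are the eigenvalues of $H^{1/2}\Psi H^{1/2}$, then (Appendix A)
$$\mathcal E_{\mathsf{ridge}}\ge\max\Big\{\sum_{i>M}\phi_i,\ \ \frac12\sum_i\min\{\phi_i,\sigma^2/M\}\Big\}.\tag{3.2}$$

**Random magnitudes.** Throughout, $r$ is a symmetric real random variable with a density, finite moments of all orders and $\mathbb Er^2=1$. It is *determinate* if no other law on $\mathbb R$ has the same moments, and *indeterminate* otherwise. With $p$ ranging over polynomials, define
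$$b_n=\inf_{\deg p\le n,\ p(0)=1}\mathbb E\,p(r)^2,\qquad c_n=\inf_{\deg p\le n,\ p'(0)=1}\mathbb E\,p(r)^2,\qquad \kappa_m=\inf_p\mathbb E\big(r-r^mp(r)\big)^2.$$
Here $1\le n\le\infty$ and $m\ge1$. All three lie in $[0,1]$, and symmetry gives $\kappa_2=\kappa_3=c_\infty$.

We call $r$ *log-normal* if $|r|=e^{sZ-s^2}$ with $Z\sim\mathcal N(0,1)$ and $s>0$. In that case we put $q=e^{-4s^2}$.

**Lemma 3.3 (Values of the constants).** *If $r$ is determinate, then $\kappa_m=0$ for all $m$. If $r$ is indeterminate, then $b_\infty,c_\infty>0$ and $\kappa_m\to1$. For $n=3^L$, the constants are as follows.*

| Law of $r$ | $b_n$ | $c_n$ |
|---|---|---|
| Gaussian | $\asymp3^{-L/2}$ | $\asymp3^{-3L/2}$ |
| Laplace | $\asymp L^{-1}$ | $\asymp L^{-3}$ |
| log-normal | $(q)_{(n-1)/2}$ | $(q)_{(n-1)/2}$ |

*In the log-normal case, $\kappa_{2j}=\kappa_{2j+1}=(q)_\infty\sum_{i=0}^{j-1}q^{i^2}/(q)_i^2$ for $j\ge1$.*

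For example, $(q)_\infty>0.5$ when $s=1/2$, and $(q)_\infty>0.98$ when $s=1$.

## 4 Benefits of Non-Linearities

We begin with the question of whether size can replace non-linearity.

**Theorem 4.1 (Approximation threshold).** *Suppose that Assumption 3.2 holds, and fix any $M\ge1$.*

- *If $\mathbb Ee^{a\|\tilde\beta\|}<\infty$ for some $a>0$, then $\mathcal E(\mathcal F_\infty)=\mathcal E_{\mathsf{Bayes}}$.*
- *If $\sigma>0$ and, for some $v\ne0$ and $R>0$,*
$$\int_{\mathbb R}\frac{-\log\pi\big(B(\beta^*+tv,R)\big)}{1+t^2}\,dt<\infty,\tag{4.1}$$
*then $\mathcal E(\mathcal F_\infty)>\mathcal E_{\mathsf{Bayes}}$.*
- *Let $N=(1+\|\mathbf y\|^2)^{1/2}$. For every prior, the predictors $N\cdot f(X,\mathbf y/N,x)$ with $f\in\mathcal F_\infty$ approach $\mathcal E_{\mathsf{Bayes}}$.*

The proof is in Appendix B. Condition (4.1) holds for finite-variance Student priors and for densities proportional to $\exp(-\sum_j|\beta_j|^p)$ with $p<1$. The first item covers $p\ge1$, so the Laplace prior lies at the threshold. The last item shows that one scalar normalization closes the gap.

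Under (4.1), an $L^2$ limit of polynomials is an entire function along suitable lines in label space. The Bayes predictor contains the logarithmic derivative of the label density. This derivative can be entire only if that density is Gaussian along the line, which (4.1) forbids.

## 5 Linear Transformers Cannot Substantially Beat Ridge Regression

Theorem 4.1 does not measure the gap. We now do so for two families of priors.

**Assumption 5.1 (Tasks of random magnitude).** One of the following holds.

- **(S) Common scale.** $\tilde\beta=\beta^*+r\omega$, where $\omega$ is independent of $r$ and has *any* law with a finite second moment.
- **(I) Independent spike and slab.** $\tilde\beta=\beta^*+\sum_{j=1}^K\xi_jr_ja_j$ for fixed vectors $a_j$. The $r_j$ are copies of $r$, the $\xi_j$ are Bernoulli with means $\rho_j\le\rho$, and all are independent. The density $w$ of $r$ is absolutely continuous, with $J=\int(w')^2/w<\infty$.

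All three laws in Lemma 3.3 have $J<\infty$. In (S), the direction $\omega$ may be sparse, low-rank or drawn from a finite list.

**Theorem 5.2 (Ridge regression barrier).** *Suppose that Assumptions 3.2 and 5.1 hold. For $1\le L\le\infty$, let $n=3^L$ and*
$$\gamma_L=\min\{b_n,c_n\}\ \text{ under (S)},\qquad \gamma_L=\big(c_n^{-1/2}+\rho\sqrt J\big)^{-2}\ \text{ under (I)},$$
*with $\gamma_L=0$ if $c_n=0$. Then $\mathcal E(\mathcal F_L)\ge\gamma_L\,\mathcal E_{\mathsf{ridge}}$ for all $d$, $M$ and $\sigma$. In particular, if $r$ is indeterminate, then $\gamma_\infty>0$ and*
$$\gamma_\infty\,\mathcal E_{\mathsf{ridge}}\le\mathcal E(\mathcal F_\infty)\le\mathcal E_{\mathsf{ridge}}.$$

The proof is in Appendix C. Up to the factor $\gamma_\infty$, a linear Transformer gains nothing from the prior beyond its mean and covariance. Under (S) with a log-normal scale and $s=1$, no linear Transformer improves on the excess risk of ridge regression by two percent, however structured $\omega$ is.

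**Beyond linear tasks.** The lower bound is proved conditionally on $(X,x)$. It therefore holds for any feature distribution and any predictor of degree at most $n$ *in the labels*, including linear attention on top of an arbitrary feature network.

It also holds when the task is $g(\cdot)+r\,h(\cdot)$, for a fixed function $g$ and any square-integrable random function $h$ independent of $r$. To see this, take the values of the task at the $M+1$ inputs as $\tilde\beta$, and the standard basis vectors as features. The benchmark becomes kernel ridge regression centered at $g$, with kernel $\mathbb E\,h(x)h(x')$.

**Optimality of one block.** The barrier extends the analysis of ZWB from one block to all depths.

**Corollary 5.3.** *In Theorem 5.2, let $r$ be indeterminate and $\mathrm{tr}(H\Psi)\le\sigma^2$. Then $\mathcal E(\mathcal F_{\mathsf{LTB}})\le(6/\gamma_\infty)\,\mathcal E(\mathcal F_\infty)$.*

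**Sparse regression.** A single non-linear block does much better.

**Theorem 5.4 (Separation).** *Let $H=I$, $d\ge2$ and $1\le k\le d$. In (I), take $\tilde\beta_j=\xi_jr_j/\sqrt k$ with $\rho_j=k/d$, so that predicting zero has excess risk one.*

- *One linear attention head followed by a ReLU MLP with $2d$ neurons achieves*
$$\mathcal E(f)\lesssim(\mathbb Er^4+\sigma^4)\,\frac{k\log d}{M}.$$
- *For $1\le L\le\infty$, we have $\mathcal E(\mathcal F_L)\ge\gamma_L(1-M/d)$.*

The proof is in Appendix D. Fix $\sigma$ and the law of $r$. With log-normal coefficients, reaching excess risk $\gamma_\infty/2$ takes $O(k\log d)$ examples with the ReLU and at least $d/2$ without it. With Laplace coefficients and $M=\lfloor d/2\rfloor$, matching the ReLU block takes depth $\Omega\big((d/(k\log d))^{1/3}\big)$ at any width.

## 6 Exact Risk of Linear Transformers of Unlimited Size

On short contexts the obstruction is stronger still, and it can be computed exactly.

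**Theorem 6.1 (Optimal risk).** *Under Assumptions 3.2 and 5.1(S), for every $m\ge1$,*
$$\mathcal E(\mathcal F_\infty)\ge\kappa_m\sum_{i>(M+1)^{m-1}}\phi_i.\tag{6.1}$$
*Now let $H=I$ and $\tilde\beta=r\omega$, with $\omega$ a uniformly random standard basis vector. Fix $\sigma$ and let $d,M\to\infty$.*

- *If $M^{m-1}\ll d\ll M^m$, then $\mathcal E(\mathcal F_\infty)\to\kappa_m$.*
- *If $r$ is indeterminate and $M=d^{o(1)}$, then $\mathcal E(\mathcal F_\infty)\to1$.*
- *If $M\ll d\ll M^3$ and $L\ge3$ is fixed, then every limit point of $\mathcal E(\mathcal F_L)$ lies in $[c_{3^L},\,c_{3^{L-3}}]$.*

The proof is in Appendix E. For indeterminate $r$, the optimal risk is a staircase in $\log d/\log M$, reminiscent of the one for kernel methods (Ghorbani et al., 2021). When $\log d\ll M=d^{o(1)}$, no linear Transformer asymptotically improves on ignoring the context. The ReLU block has vanishing excess risk in the same regime.

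The theorem also shows that Theorem 5.2 is sharp under (S). When $M\ll d\ll M^2$, we have $\mathcal E_{\mathsf{ridge}}\to1$ and $\mathcal E(\mathcal F_\infty)\to c_\infty$. Hence a dimension-free barrier holds for all laws of $\omega$ **if and only if $r$ is indeterminate**. The log-normal constant $(q)_\infty$ cannot be improved. By the last item, neither can the rates $3^{-3L/2}$ and $L^{-3}$.

## 7 Benefits of the MLP Component under Softmax Attention

We now return to the Gaussian prior $\mathcal N(\beta^*,\Psi)$, but let each prompt come in its own units. All its features, including the query, are multiplied by one independent copy of $r$ before the labels are generated. The predictor $\langle\beta^*,x\rangle$, which ignores the context, then has excess risk $\mathrm{tr}(H\Psi)$.

For softmax models, we take the context columns of $P$ to be equal. One set of weights then defines a predictor for every $M$.

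**Theorem 7.1 (Features of unknown scale).** *In this setting, the following hold for every finite $L$.*

- *For every $M$, we have $\mathcal E(\mathcal F_L)\ge c_{3^L}\,\mathrm{tr}(H\Psi)$. Equality holds in the limit $M\to\infty$.*
- *Every fixed model of depth $L$ with softmax heads and linear MLPs satisfies*
$$\liminf_{M\to\infty}\mathcal E(f)\ge c_{3^L}\,\mathrm{tr}(H\Psi).$$
- *For every $\delta>0$, some fixed block with two softmax heads and a ReLU MLP satisfies $\limsup_{M\to\infty}\mathcal E(f)\le\delta$.*

The proof is in Appendix F. For log-normal $r$, the optimal fraction of the error remaining at depth $L$ is
$$\prod_{j=1}^{(3^L-1)/2}(1-q^j).$$
It is attained by a GD step from $\beta^*$ whose stepsize is a polynomial in the estimated scale. The gap of ZWB vanishes as $M$ grows. This one persists at infinite context length and at every depth.

## 8 Concluding Remarks

The risk of a linear Transformer depends on the task prior only through its moments. We have shown that this limits what the model can learn in context, whatever its size. Three questions remain.

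**Other losses.** Our lower bounds concern the expected squared loss, and they rely on its sensitivity to rare, large tasks. We make no claim about median or truncated losses.

**Softmax at finite length.** Theorem 7.1 fixes the weights before letting $M$ grow, and it excludes normalization layers. It does not cover softmax models tuned to a given context length.

**Training.** Our lower bounds hold however the weights are obtained. The upper bounds are constructions, and we have not shown that pretraining finds them.

## A Variable Transformation and Basic Facts

Replace $x$ by $H^{-1/2}x$ and $\tilde\beta$ by $H^{1/2}\tilde\beta$. This preserves the model classes, the assumptions and the risks, so **we take $H=I$ in all proofs**.

**Proof of Lemma 3.1.** Each block is a cubic map, which gives the degree bound. For the converse, write $e_i$ for the $i$-th token. A head with $V=ua^\top$ and $A=bc^\top$ adds to token $j$ the vector
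$$u\cdot\frac1M\sum_{i\le M}\langle a,e_i\rangle\langle b,e_i\rangle\langle c,e_j\rangle.\tag{A.1}$$
Let $E_0$ contain $E$, a row of ones, indicators of the positions, and enough blank rows.

In the first block, let $a$ select a data row, $b$ select $M$ times a position indicator, and $c$ select the row of ones. Such heads copy every entry of $(X,\mathbf y)$ to all tokens. By (A.1), each later block can multiply any three rows that are constant across tokens. After $L-1$ blocks, all monomials of degree at most $3^{L-2}$ are available. The last block multiplies them by the coordinates of $x$ and sums with the required coefficients. ∎

**Proof of (3.2).** The ridge estimate lies in $\beta^*+\mathrm{range}(\Psi X^\top)$. This range has dimension at most $M$ and is independent of $\tilde\beta$, which gives the first bound. For the second, assume $\sigma>0$ and restrict to the range of $\Psi$. Convexity of the trace of the inverse gives
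$$\mathcal E_{\mathsf{ridge}}=\mathbb E\,\mathrm{tr}\big(\Psi^{-1}+X^\top X/\sigma^2\big)^{-1}\ge\sum_i\big(\phi_i^{-1}+M/\sigma^2\big)^{-1}\ge\frac12\sum_i\min\{\phi_i,\sigma^2/M\}.\qquad∎$$

## B Proof of Theorem 4.1

Let $\bar\beta(X,\mathbf y)=\mathbb E[\tilde\beta\mid X,\mathbf y]$. For every predictor,
$$\mathcal E(f)-\mathcal E_{\mathsf{Bayes}}=\mathbb E\big(f-\langle\bar\beta,x\rangle\big)^2.$$

**Step 1: the first and third items.** Put $(T,z)=(1,\mathbf y)$ for the first item and $(T,z)=(N,\mathbf y/N)$ for the third. By Lemma 3.1, it suffices to show that the functions $T\cdot p(X,z)$, with $p$ a polynomial, are dense in $L^2$ of the law of $(X,\mathbf y)$.

Suppose that $h\in L^2$ is orthogonal to all of them. For a monomial $z^\alpha$, put $G_\alpha(X)=\mathbb E[hTz^\alpha\mid X]$. The function $\mathbb E[T^2z^{2\alpha}\mid X]$ grows at most polynomially in $X$. Hence $G_\alpha\in L^{3/2}$, by the Cauchy–Schwarz and Hölder inequalities. It is orthogonal to all polynomials in $X$, and these are dense in Gaussian $L^3$. So $G_\alpha=0$ almost surely.

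For almost every $X$, consider the signed measure $A\mapsto\mathbb E[hT\,1\{z\in A\}\mid X]$. All its moments vanish. Its total variation has an exponential moment: for the first item by Cauchy–Schwarz, and for the third because $z$ is bounded. Its Fourier transform is therefore analytic near $\mathbb R^M$ and identically zero. Since $z$ determines $\mathbf y$, we get $h=0$.

**Step 2: restrict to a line.** For the second item, suppose that the gap is zero. Choose polynomials $f_k$ with $\sum_k\mathbb E(f_k-\langle\bar\beta,x\rangle)^2<\infty$. Let $p_X$ be the density of $\mathbf y$ given $X$. Differentiation gives
$$\sigma^2\nabla\log p_X(\mathbf y)=X\bar\beta(X,\mathbf y)-\mathbf y.$$
Fix $X$ with $u=Xv\ne0$ such that the series, conditioned on $(X,x)$, converges for almost every $x$. Taking linear combinations over a basis of such $x$, we obtain polynomials $Q_k(\mathbf y)$ with
$$\sum_k\int\big(Q_k-\langle u,\nabla\log p_X\rangle\big)^2p_X<\infty.$$
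By Fubini's theorem, there is $\mathbf y_0$ such that $w(t)=p_X(\mathbf y_0+tu)$ is integrable and
$$\int\Big(Q_k(\mathbf y_0+tu)-\frac{w'(t)}{w(t)}\Big)^2w(t)\,dt\to0.\tag{B.1}$$

**Step 3: the limit is entire.** For $\beta\in B(\beta^*+tv,R)$, the vector $\mathbf y_0+tu-X\beta$ is bounded uniformly in $t$. Hence $w(t)\ge c\,\pi(B(\beta^*+tv,R))$ for some $c>0$. By (4.1),
$$\int\frac{-\log w(t)}{1+t^2}\,dt<\infty.\tag{B.2}$$
The weight $w_0(t)=\min\{w(t),e^{-\sqrt{|t|}}\}$ has all moments and also satisfies (B.2). It is indeterminate by Lemma G.1(iii).

The polynomials in (B.1) are Cauchy in $L^2(w_0)$. By Lemma G.1(i), they converge locally uniformly on $\mathbb C$ to an entire function $G$. Thus $w'=Gw$ on $\mathbb R$.

**Step 4: obtain a contradiction.** The Gaussian mixture formula extends $w$ to an entire function with
$$|w(\zeta)|\le C\exp\big(\|u\|^2(\mathrm{Im}\,\zeta)^2/(2\sigma^2)\big).$$
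The equation $w'=Gw$ extends to $\mathbb C$, so $w$ has no zeros. By Hadamard's factorization theorem, $\log w$ is a polynomial of degree at most two. Since $w$ is integrable, its quadratic coefficient is negative. This contradicts (B.2). ∎

## C Proofs of Theorem 5.2 and Corollary 5.3

Write $\gamma=\gamma_L$, and assume $\gamma>0$. Let $\nu$ be the point mass at $\beta^*$ under (S), and let $\nu=\pi$ under (I).

**Step 1: two inequalities for polynomials.** We claim that every polynomial $p$ on $\mathbb R^d$ of degree at most $n$ satisfies
$$\mathbb E_\pi p^2\ge\gamma\,(\mathbb E_\nu p)^2,\qquad \mathbb E_\pi p^2\ge\gamma\,\|\mathbb E_\nu\nabla p\|_\Psi^2.\tag{C.1}$$

Under (S), fix $\omega$. At $t=0$, the polynomial $t\mapsto p(\beta^*+t\omega)$ has value $p(\beta^*)$ and derivative $\langle\nabla p(\beta^*),\omega\rangle$. Apply the definitions of $b_n$ and $c_n$, and average over $\omega$ using $\mathbb E\omega\omega^\top=\Psi$.

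Under (I), the first inequality follows from Jensen's inequality and $\gamma\le1$. For the second, put $\theta_j=\xi_jr_j$ and define the polynomials
$$h_j(t)=\mathbb E\,p\Big(\beta^*+ta_j+\sum_{i\ne j}\theta_ia_i\Big)-\mathbb E_\pi p.$$
The variables $h_j(\theta_j)$ are projections of $p(\tilde\beta)$ onto mutually orthogonal subspaces. Therefore
$$\mathbb E_\pi p^2\ge\sum_j\mathbb Eh_j(\theta_j)^2\ge\sum_j\rho_j\,\mathbb Eh_j(r)^2.$$
On the other hand,
$$\langle a_j,\mathbb E_\pi\nabla p\rangle=\mathbb Eh_j'(\theta_j)=(1-\rho_j)h_j'(0)+\rho_j\,\mathbb Eh_j'(r).$$
By definition, $h_j'(0)^2\le\mathbb Eh_j(r)^2/c_n$. Integration by parts and Cauchy–Schwarz give $(\mathbb Eh_j'(r))^2\le J\,\mathbb Eh_j(r)^2$. Hence
$$\gamma\,\langle a_j,\mathbb E_\pi\nabla p\rangle^2\le\mathbb Eh_j(r)^2.$$
Since $\Psi=\sum_j\rho_ja_ja_j^\top$, summing with weights $\rho_j$ proves (C.1).

**Step 2: extract an affine predictor.** Fix $f\in\mathcal F_L$ and $(X,x)$. Define
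$$p(\beta)=\mathbb E_{\boldsymbol\varepsilon}f(X,X\beta+\sigma\boldsymbol\varepsilon,x)-\langle\beta,x\rangle,\qquad g(\beta)=\mathbb E_{\boldsymbol\varepsilon}\nabla_{\mathbf y}f(X,X\beta+\sigma\boldsymbol\varepsilon,x).$$
These are polynomials of degree at most $n$, and $\nabla p=X^\top g-x$.

The functions $1,\varepsilon_1,\dots,\varepsilon_M$ are orthonormal, and Gaussian integration by parts gives $\mathbb E_{\boldsymbol\varepsilon}[f\varepsilon_i]=\sigma g_i(\beta)$. By Bessel's inequality,
$$\mathbb E_{\boldsymbol\varepsilon}\big(f-\langle\beta,x\rangle\big)^2\ge p(\beta)^2+\sigma^2\|g(\beta)\|^2.$$
Let $a=\mathbb E_\nu g$, which depends only on $(X,x)$. Applying (C.1) to $p$ and to each coordinate of $g$ gives
$$\mathbb E\big[(f-\langle\tilde\beta,x\rangle)^2\mid X,x\big]\ge\gamma\big(\|X^\top a-x\|_\Psi^2+\sigma^2\|a\|^2\big).$$
The expression in parentheses is the conditional excess risk of $\langle\beta^*,x\rangle+\langle a,\mathbf y-X\beta^*\rangle$. Averaging over $(X,x)$ proves the lower bound. Positivity of $\gamma_\infty$ follows from Lemma 3.3.

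**Step 3: approximate ridge regression.** For $\eta>0$, the matrix $A_\eta(X)=\Psi X^\top(X\Psi X^\top+\eta I)^{-1}$ is bounded in $X$. It is therefore an $L^4$ limit of polynomial matrices $A_k(X)$. Since $\mathbb E[\|\mathbf y-X\beta^*\|^2\mid X]$ is quadratic in $X$,
$$\mathbb E\|(A_k-A_\eta)(\mathbf y-X\beta^*)\|^2\to0.$$
Lemma 3.1 places the corresponding predictors in $\mathcal F_\infty$. Take $\eta=\sigma^2$ if $\sigma>0$. Otherwise let $\eta\downarrow0$ and use bounded convergence of the conditional risk. ∎

**Proof of Corollary 5.3.** The one-step GD models of ZWB belong to $\mathcal F_{\mathsf{LTB}}$ by their Lemma 5.1. These models are affine in $\mathbf y$, so their risk depends on $\pi$ only through $\beta^*$ and $\Psi$. With $\tau=\mathrm{tr}\,\Psi+\sigma^2$, their Theorem 5.2 gives the optimal excess risk
$$\sum_i\frac{\phi_i(\phi_i+\tau)}{(M+1)\phi_i+\tau}\le\sum_i\min\Big\{\phi_i,\frac{3\sigma^2}{M}\Big\}\le6\,\mathcal E_{\mathsf{ridge}},$$
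where the last step uses (3.2). Now apply our Theorem 5.2. ∎

## D Proof of Theorem 5.4

Here $\Psi=I/d$, so the second item follows from Theorem 5.2 and (3.2).

**Step 1: construct the block.** A head with query $1$, keys $y_i$ and values $(x_i,y_i)$ computes $u=X^\top\mathbf y/M$ and $\hat\tau=\|\mathbf y\|^2/M$. Define a threshold that is affine in $\hat\tau$:
$$t=\frac{1+\hat\tau}{2}\sqrt{\frac{2\log d}{M}}\ \ge\ \sqrt{\frac{2\hat\tau\log d}{M}}.$$
The MLP outputs $\langle\hat\beta,x\rangle$, where $\hat\beta_j=\mathsf{ReLU}(u_j-t)-\mathsf{ReLU}(-u_j-t)$.

**Step 2: bound its risk.** Condition on $\tilde\beta$. Let $S$ be the size of its support, and put $\tau=\|\tilde\beta\|^2+\sigma^2$. Then $\mathbb E\hat\tau=\tau$ and $\mathbb E\hat\tau^2\le3\tau^2$.

Off the support, $u_j$ given $\mathbf y$ is $\mathcal N(0,\hat\tau/M)$. For standard Gaussian $Z$ and $a\ge0$, we have $\mathbb E(|Z|-a)_+^2\le e^{-a^2/2}$. These coordinates therefore contribute at most $\tau/M$ in total.

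On the support, $(\hat\beta_j-\tilde\beta_j)^2\le2(u_j-\tilde\beta_j)^2+2t^2$, and $\mathbb E(u_j-\tilde\beta_j)^2\le2\tau/M$. So for any prior,
$$\mathcal E(f)\lesssim\mathbb E\big[(1+S)(1+\tau^2)\big]\,\frac{\log d}{M}.$$
For the stated prior, $\mathbb ES=k$ and
$$\mathbb E\|\tilde\beta\|^4\le\mathbb E\big[S\|\tilde\beta\|^4\big]\le\frac{\mathbb Er^4\cdot\mathbb ES^3}{k^2}\le5k\,\mathbb Er^4.$$
This proves the claim. Taking $S=1$ gives the rate $\log d/M$ for the prior of Theorem 6.1. ∎

## E Proof of Theorem 6.1

**Step 1: count the low-order terms.** For $f\in\mathcal F_\infty$, define the polynomial map
$$w(X,v)=\mathbb E_{x,\boldsymbol\varepsilon}\big[x\,f(X,X\beta^*+v+\sigma\boldsymbol\varepsilon,x)\big]-\beta^*.$$
Bessel's inequality in $x$ and Jensen's inequality in $\boldsymbol\varepsilon$ give
$$\mathcal E(f)\ge\mathbb E\|r\omega-w(X,rX\omega)\|^2.$$
Fix $X$. There are at most $(M+1)^{m-1}$ monomials in $v\in\mathbb R^M$ of degree below $m$. Let $\Pi$ project onto the orthogonal complement of their coefficient vectors in $w(X,\cdot)$.

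For each $\omega$, the polynomial $r\mapsto\Pi w(X,rX\omega)$ is divisible by $r^m$. Taking the component along $\Pi\omega$ gives
$$\mathbb E_r\|r\omega-w(X,rX\omega)\|^2\ge\kappa_m\|\Pi\omega\|^2.\tag{E.1}$$
Since $\Pi$ depends only on $X$,
$$\mathbb E_\omega\|\Pi\omega\|^2=\mathrm{tr}(\Pi\Psi)\ge\sum_{i>(M+1)^{m-1}}\phi_i.$$
This proves (6.1).

If $f\in\mathcal F_L$ and $m=2$, the same component has degree at most $3^L$ and derivative $\|\Pi\omega\|$ at zero. So (E.1) then holds with $c_{3^L}$ in place of $\kappa_2$.

For the one-sparse prior, $\phi_i=1/d$. This gives the lower bounds in all three items. For the second item, apply (6.1) with each fixed $m$ and use $\kappa_m\to1$.

**Step 2: attain the bounds.** Fix a polynomial $p$ divisible by $t^m$. Let $u=X^\top\mathbf y/M$ and $f=\sum_jp(u_j)x_j$.

At the non-zero coordinate, $u_j\to r$ in $L^a$ for every finite $a$. At any other coordinate, $u_j$ given $\mathbf y$ is $\mathcal N(0,\|\mathbf y\|^2/M^2)$, so $\mathbb Ep(u_j)^2=O(M^{-m})$. Hence
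$$\mathcal E(f)=\mathbb E(r-p(r))^2+o(1)+O(d/M^m).$$
Taking the infimum over $p$ after the limit proves the first item. The zero predictor gives the upper bound in the second.

For the third, let $t-p(t)$ attain $c_{3^{L-3}}$. By symmetry it may be taken odd, so $p$ is divisible by $t^3$. Each $p(u_j)$ has degree at most $2\cdot3^{L-3}\le3^{L-2}$ in $(X,\mathbf y)$. Thus $f\in\mathcal F_L$ by Lemma 3.1. ∎

## F Proof of Theorem 7.1

Write $X=rZ$ and $x=rz$, where $Z$ and $z$ are standard Gaussian.

**Step 1: the lower bound for linear attention.** For $f\in\mathcal F_L$, fix $(Z,z,\tilde\beta)$ and put
$$p(r)=\mathbb E_{\boldsymbol\varepsilon}f(rZ,rZ\tilde\beta+\sigma\boldsymbol\varepsilon,rz)-r\langle\tilde\beta,z\rangle.$$
This polynomial has degree at most $3^L$. Its derivative at zero is $\langle w_0-\tilde\beta,z\rangle+\ell(Z,Z\tilde\beta)$, for a fixed vector $w_0$ and a fixed linear form $\ell$. Since $z$ is centered and independent of $(Z,\tilde\beta)$,
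$$\mathcal E(f)\ge\mathbb Ep(r)^2\ge c_{3^L}\,\mathbb Ep'(0)^2\ge c_{3^L}\,\mathbb E\|w_0-\tilde\beta\|^2\ge c_{3^L}\,\mathrm{tr}\,\Psi.\tag{F.1}$$

**Step 2: attain it.** Write an odd minimizer for $c_{3^L}$ as $t(1-t^2Q(t^2))$, where $\deg Q\le(3^L-3)/2$. With $\lambda=M^{-1}\sum_iX_{i1}^2$, consider
$$f=\Big\langle\beta^*+Q(\lambda)\,\frac{X^\top(\mathbf y-X\beta^*)}{M},\ x\Big\rangle.$$
In $L^a$ for every finite $a$, we have $\lambda\to r^2$ and $X^\top(\mathbf y-X\beta^*)/M\to r^2(\tilde\beta-\beta^*)$. So $\mathcal E(f)\to c_{3^L}\,\mathrm{tr}\,\Psi$.

It remains to check that $f\in\mathcal F_L$. Suppose that after $\ell$ blocks each token holds $\lambda^k$ times its input column, for all $0\le k\le n_\ell$. In (A.1), let $a$ and $b$ select multiples of the first feature. This gives the same property after one more block, with $n_{\ell+1}=3n_\ell+1$. Since $n_0=0$, we get $n_\ell=(3^\ell-1)/2$.

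In the last block, let $a$, $b$ and $c$ select multiples of $X_{ij}$, of $y_i-\langle\beta^*,x_i\rangle$ and of $x_j$. This supplies every power of $\lambda$ up to $3n_{L-1}=(3^L-3)/2$. The linear MLP adds $\langle\beta^*,x\rangle$.

**Step 3: the long-context limit of softmax.** For a probability measure $\mu$ on tokens, put
$$m_\mu(v)=\frac{\int e\,\exp\langle v,e\rangle\,d\mu(e)}{\int\exp\langle v,e\rangle\,d\mu(e)},\qquad T_\mu(e)=W\Big(e+\sum_hV_h\,m_\mu(A_he)\Big).$$
A softmax block applies $T_{\mu_M}$ to every token, where $\mu_M$ is the empirical law of the context tokens.

Say that $\mu_M\to\mu$ *tamely* if the convergence is weak and $\sup_M\int\exp(\alpha\|e\|^2)\,d\mu_M\le K$ for some $\alpha>0$ and $K<\infty$. In that case, uniform integrability gives $T_{\mu_M}(e_M)\to T_\mu(e)$ whenever $e_M\to e$.

We next bound the growth of these maps. Let $\nu$ be the tilt of $\mu_M$ by $\exp\langle v,e\rangle$. Let $m$ and $m_0$ be the means of $\nu$ and $\mu_M$. Jensen's inequality gives $\alpha\|m_0\|^2\le\log K$ and
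$$\alpha\|m\|^2\le\alpha\,\mathbb E_\nu\|e\|^2\le\log K+\mathbb E_\nu\log\frac{d\nu}{d\mu_M}\le\log K+\langle v,m-m_0\rangle.$$
Hence $\|T_{\mu_M}(e)\|\le C(1+\|e\|)$, uniformly in $M$. The image of $\mu_M$ under $T_{\mu_M}$ therefore converges tamely to the image of $\mu$ under $T_\mu$.

Couple all context lengths through one infinite sequence of examples. Given $(r,\tilde\beta)$, the initial context tokens are i.i.d. Gaussian, so their empirical law converges tamely almost surely. By induction, the output converges almost surely to the value obtained by using the limiting law in every block.

**Step 4: the lower bound for softmax.** If $\mu=\mathcal N(m,\Sigma)$, then $m_\mu(v)=m+\Sigma v$. The limiting block is thus the affine map $e\mapsto Be+b$, where
$$B=W\Big(I+\sum_hV_h\Sigma A_h\Big),\qquad b=W\sum_hV_hm.$$
The next token law is $\mathcal N(Bm+b,B\Sigma B^\top)$.

Initially $m$ is fixed, $\Sigma=\Sigma_0+r^2\Sigma_1(\tilde\beta)$ with $\Sigma_0$ fixed, and the query token is affine in $rz$. By induction, after $\ell$ blocks $\Sigma$ has degree at most $2\cdot3^\ell$ in $r$, while $m$ and the query token have degree at most $3^\ell$. Moreover, every $B$ and $b$ is a polynomial in $r^2$ whose constant term does not depend on $\tilde\beta$.

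The limiting output therefore has degree at most $3^L$ in $r$, and its derivative at zero is $\langle w_0,z\rangle$ for a fixed $w_0$. Fatou's lemma and the calculation in (F.1) prove the second item.

**Step 5: add a ReLU MLP.** Use two heads with constant queries. The first has scores $y_i$ and values $x_i$. The second has scores and values $X_{i1}$. By Step 3, their outputs converge almost surely to $r^2\tilde\beta$ and $r^2$.

One-hidden-layer networks with a bounded, non-constant activation are dense in $L^2$ of any finite measure (Hornik, 1991, Theorem 1). Applying this to the activation $\mathsf{ReLU}(t)-\mathsf{ReLU}(t-1)$ gives a bounded ReLU network $\psi$ with
$$\mathbb E\big[r^2\,\|\psi(r^2\tilde\beta,r^2)-\tilde\beta\|^2\big]\le\delta.$$
The predictor $\langle\psi,x\rangle$ is a ReLU MLP applied to the last token. Dominated convergence completes the proof. ∎

## G Technical Lemmas

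**Lemma G.1** (Akhiezer, 1965, Chapter 2; Schmüdgen, 2017, Chapters 4, 6 and 7). *Let $\mu$ be a non-zero finite measure on $\mathbb R$ with density $w$ and finite moments of all orders.*

*(i) If $\mu$ is indeterminate, then on each compact subset of $\mathbb C$ there is a constant $C$ such that $|p(\zeta)|^2\le C\int p^2d\mu$ for all real polynomials $p$.*

*(ii) If $\mu$ is determinate, then polynomials are dense in $L^2((1+t^2)\mu)$. If polynomials are dense in $L^2(\mu)$, then $\mu$ is determinate.*

*(iii) (Krein) If $\int-\log w(t)/(1+t^2)\,dt<\infty$, then $\mu$ is indeterminate.*

The second statement of (ii) uses the density: an indeterminate measure for which polynomials are dense must be discrete.

**Proof of Lemma 3.3.**

**Step 1: the dichotomy.** Let $\mu$ be the law of $r$, and put $\mu_m=t^{2m}\mu$. If $\mu_m$ is determinate, then by (ii) polynomials are dense in $L^2((1+t^2)\mu_m)$, and hence in $L^2(\mu_{m+1})$. By (ii) again, $\mu_{m+1}$ is determinate. So if $r$ is determinate, polynomials approximate $t^{1-m}$ in $L^2(\mu_m)$ for every $m$. This means that $\kappa_m=0$.

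Suppose that $r$ is indeterminate. Then (i) and Cauchy's estimate give $b_\infty,c_\infty>0$. Let $U_m$ be the closure in $L^2(\mu)$ of the polynomials divisible by $t^m$. By (i), each element of $U_m$ has an entire representative that vanishes to order at least $m$ at zero. This representative is unique because $\mu$ has a density. The decreasing spaces $U_m$ thus intersect in $\{0\}$. The projection of $t$ onto $U_m$ tends to zero, so $\kappa_m\to1$.

**Step 2: Gaussian and Laplace laws.** Let $P_k$ be the orthonormal polynomials of $\mu$. Cauchy–Schwarz and its equality case give
$$b_n^{-1}=\sum_{k\le n}P_k(0)^2,\qquad c_n^{-1}=\sum_{k\le n}P_k'(0)^2.$$
Only even $k$ contribute to the first sum, and only odd $k$ to the second. Put $\alpha_j=4^{-j}\binom{2j}{j}\asymp(1+j)^{-1/2}$.

For Hermite polynomials, $P_{2j}(0)^2=\alpha_j$ and $P_{2j+1}'(0)^2=(2j+1)\alpha_j$. So $b_n\asymp n^{-1/2}$ and $c_n\asymp n^{-3/2}$.

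After rescaling, the Laplace density is within constant factors of $\frac12\mathrm{sech}(\pi t/2)$. Rescaling and this replacement change $b_n$ and $c_n$ only by constant factors. The new density has moment generating function $1/\cos a$. Define polynomials by
$$\sum_kP_k(t)\zeta^k=\frac{e^{t\arctan\zeta}}{\sqrt{1+\zeta^2}}.$$
The expected product of two such series is $(1-\zeta\zeta')^{-1}$, so the $P_k$ are orthonormal. Reading off coefficients,
$$|P_{2j}(0)|=\alpha_j,\qquad |P_{2j+1}'(0)|=\sum_{i=0}^j\frac{\alpha_i}{2(j-i)+1}\asymp\frac{\log(j+2)}{\sqrt{j+1}}.$$
Hence $b_n\asymp(\log n)^{-1}$ and $c_n\asymp(\log n)^{-3}$ for $n\ge3$.

**Step 3: the log-normal law.** By symmetry, only even powers matter for $b_n$, and only odd powers for $c_n$ and $\kappa_m$. Let $g_0,g_1,\dots$ be the powers of $r$ of the relevant parity, normalized in $L^2$. The formula $\mathbb E|r|^a=\exp(s^2a^2/2-s^2a)$ gives, for either parity,
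$$\mathbb E\,g_jg_k=q^{(j-k)^2/2}.$$
By the Vandermonde formula, the Gram determinant of $g_0,\dots,g_N$ is $D_N=\prod_{0\le j<k\le N}(1-q^{k-j})$. The squared distance from $g_0$ to the span of $g_1,\dots,g_N$ is therefore $D_N/D_{N-1}=(q)_N$. This gives the last row of the table.

For $\kappa_m$, use Euler's identity and the Jacobi triple product:
$$G(\zeta):=\prod_{i\ge1}\big(1+q^{i-1/2}\zeta\big)=\sum_{i\ge0}\frac{q^{i^2/2}}{(q)_i}\zeta^i,\qquad \sum_{k\in\mathbb Z}q^{k^2/2}\zeta^k=(q)_\infty|G(\zeta)|^2\quad\text{for }|\zeta|=1.$$
For a polynomial $a(\zeta)=\sum_ka_k\zeta^k$, Parseval's identity shows that $\mathbb E(\sum_ka_kg_k)^2$ equals $(q)_\infty$ times the sum of the squared Taylor coefficients of $aG$.

Both $\kappa_{2j}$ and $\kappa_{2j+1}$ are the infimum of this quantity over $a=1-\zeta^jp(\zeta)$. The first $j$ coefficients of $aG$ are those of $G$. The remainder can be made arbitrarily small, since $G$ has no zeros in the closed unit disk. The infimum is therefore $(q)_\infty\sum_{i<j}q^{i^2}/(q)_i^2$. ∎
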